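# Faithful Implementation of Rendezvous Rules under Distance Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-interested robots with private starting positions must agree on a meeting point, and each pays for the distance it travels. Their average is not efficient for this cost, so Groves taxes do not apply. We ask which meeting rules some other tax can support. We consider *compromise rules*: deterministic continuous rules that meet in the convex hull of the robots, and strictly between them when they occupy just two sites. For at least three robots in dimension at least two, such a rule is implementable if and only if it is a centroid in which each robot's weight depends only on its own position. The tax is unique up to a term that the payer cannot affect. In the same range, the best Euclidean approximation of the longest trip by any continuous implementable rule is exactly $2-2/N$ for $N$ robots. On a connected Riemannian surface with at least four robots, implementable compromise rules exist near every point if and only if the curvature is constant. We also give a tax that makes average consensus asymptotically incentive compatible for distance costs in a bounded region.

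## I. Introduction

We study a leader who must select a meeting point for $N$ robots, called followers. Follower $i$ starts from a privately known position $\theta_i$. If the meeting takes place at $z$ and he is charged a tax $\pi_i$, his net cost is
$$\|z-\theta_i\|+\pi_i. \tag{1}$$
The leader has a rule $z=\zeta(\theta)$ in mind, such as the average or the center of the smallest enclosing ball. For which rules can taxes make honest behavior optimal?

Tanaka, Farokhi and Langbort [1] use this rendezvous problem to motivate their faithful implementation of average consensus. They describe it in terms of fuel and distance, but their analysis uses the *squared* distance. The average is then efficient, and the theory of direct and indirect Groves mechanisms [1]–[3] applies. Under (1), the efficient point is the geometric median, and that theory says nothing about the average. The median is also unsuitable if the trip is to be shared, since a majority standing at one site never moves.

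Other known characterizations do not answer the question. Rochet's criterion [4] tests a given rule, one agent at a time, but does not describe the rules that pass for all agents. Roberts' theorem [5] and its extension to restricted domains [6] need much richer families of costs. In facility location *without* money, the deterministic characterizations lead to coordinatewise medians and order statistics [7], [8], and no deterministic truthful rule approximates the longest trip within a factor below $2$ [9]. The average does occur there inside a lottery, mixed equally with a random dictator [10], [11]; see [12] for recent improvements. That lottery is the closest precedent we know for our sufficiency theorem.

Our contributions are the following.

*1) Characterization:* For $N\ge3$ and dimension at least two, the implementable compromise rules are exactly the rules
$$\zeta(\theta)=\frac{\sum_i w_i(\theta_i)\,\theta_i}{\sum_i w_i(\theta_i)} \tag{2}$$
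with continuous positive functions $w_i$. Each follower must be charged his distance from the meeting point to the centroid of the others, up to a term he cannot affect (Theorems 1 and 2).

*2) Limits of taxation:* In Euclidean space, again with $N\ge 3$ and dimension at least two, minimizing the $\ell_p$ norm of the trip lengths is implementable only for $p=1$ and $p=2$. Among all continuous implementable rules, the best ratio for the longest trip is $2-2/N$ (Corollaries 1 and 2).

*3) Curved terrain:* For $N\ge4$, a connected surface carries implementable compromise rules near every point exactly when its curvature is constant (Theorem 3).

Averages of the form (2) were axiomatized in [13], [14]. There the rule is defined for all populations, and the outcome for a union of two groups is *assumed* to lie between their separate outcomes. We have a single population and no such axiom, and must derive the corresponding structure from incentives.

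Section II gives two examples, and Section III states the characterization and its consequences. Section IV treats surfaces, Section V treats the consensus algorithm, and Section VI concludes. The longer proofs are in the Appendix.

## II. Motivating Examples

**Example 1.** Let three robots start at $0$, $0$ and $3e$, where $\|e\|=1$. Suppose that they meet at the reported average and that each pays the Groves tax, namely the distance traveled by the others. Each then bears the total distance, which is $4$ at the true average $e$. By claiming to start at $0$, the third robot lowers this to $3$. So the Groves tax fails.

**Example 2.** Charge follower $i$ instead the amount $\|z-c_i\|$, where $c_i$ is the average of the other reports. His net cost is at least $\|\theta_i-c_i\|$ whatever he does. The true average lies on the segment from $\theta_i$ to $c_i$, so honesty attains this bound. For an honest robot, the tax is a surcharge of $1/(N-1)$ on its own fuel.

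We will see that, for compromise rules, the construction in Example 2 is the only one available.

## III. Implementable Rendezvous Rules

### A. Framework

Let $X\subseteq\mathbb R^m$ be open and convex. Follower $i$ measures travel by a metric $d_i$ that induces the usual topology on $X$. We require that segments be the only shortest paths:
$$d_i(x,y)+d_i(y,z)=d_i(x,z)\iff y\in[x,z]. \tag{3}$$
This holds for every strictly convex norm, for hyperbolic space in the Klein model, and for an open hemisphere in central projection. The metrics are public and may differ between followers.

**Definition 1.** A rule $\zeta:X^N\to X$ is *implementable* if there are taxes $\pi_i:X^N\to\mathbb R$ such that, for all $i$, $\theta$ and $x\in X$,
$$d_i(\theta_i,\zeta(\theta))+\pi_i(\theta)\le d_i(\theta_i,\zeta(x,\theta_{-i}))+\pi_i(x,\theta_{-i}).$$

**Definition 2.** A *compromise rule* is a continuous rule such that:

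- (C1) $\zeta(\theta)$ lies in the convex hull of $\theta_1,\dots,\theta_N$;
- (C2) if the followers occupy exactly two sites, $\zeta(\theta)$ lies strictly between them.

Both conditions hold if $\zeta(\theta)$ always lies in the relative interior of the hull, a familiar requirement in consensus theory [15]. No symmetry or differentiability is assumed.

**Remark 1.** Definition 1 is also a necessary condition for distributed algorithms. Suppose a sequence of mechanisms is asymptotically incentive compatible in the sense of [1], meaning that the gain from any unilateral deviation tends uniformly to zero. Suppose also that all final positions converge to $\zeta(\theta)$. A follower can imitate any other type. Adding the resulting inequalities around a finite cycle of his types cancels the taxes. In the limit we obtain cyclical monotonicity of $\zeta$, which is equivalent to implementability [4]. □

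### B. Self-weighted centroids

**Definition 3.** A *self-weighted centroid* is a rule of the form (2) with continuous $w_i:X\to(0,\infty)$. For such a rule, put
$$c_i(\theta_{-i})=\frac{\sum_{j\ne i}w_j(\theta_j)\theta_j}{\sum_{j\ne i}w_j(\theta_j)}.$$

**Theorem 1 (Sufficiency).** *For $N\ge2$, every self-weighted centroid is a compromise rule, and it is implemented by*
$$\pi_i(\theta)=d_i\big(\zeta(\theta),c_i(\theta_{-i})\big)+k_i(\theta_{-i}), \tag{4}$$
*where the functions $k_i$ are arbitrary.*

*Proof.* Continuity, (C1) and (C2) are immediate. By the triangle inequality, every report costs follower $i$ at least $d_i(\theta_i,c_i)+k_i$. The truthful report gives equality, because $\zeta(\theta)\in[\theta_i,c_i]$. ∎

**Theorem 2 (Necessity).** *Let $N\ge3$ and $m\ge2$. Every implementable compromise rule is a self-weighted centroid. Its weights are unique up to a common constant factor, and every tax that implements it has the form (4).*

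*Proof.* See Appendix A. The first lemma there is the standard transport-ray property of Monge's problem [16]. Moving a group one member at a time is a common device in facility location; see, e.g., [11]. Recovering weights from division ratios follows the idea of [13], [14]. ∎

**Remark 2.** For $N=2$, every rule with values in $[\theta_1,\theta_2]$ is implementable, by the argument of Example 2. On the Euclidean line, every rule that is nondecreasing in each report is cyclically monotone and hence implementable. For odd $N$, the Euclidean geometric median is continuous, implementable and satisfies (C1), but violates (C2). Thus none of $N\ge3$, $m\ge2$ and (C2) can be dropped. □

**Remark 3.** The incentives are weak. Under (4), a follower is indifferent among all meeting points on $[\theta_i,c_i]$. By Theorem 2, no other tax in Definition 1 removes this indifference. □

### C. Symmetric rules and the longest trip

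In this subsection $X=\mathbb R^m$ with Euclidean distances, $m\ge2$ and $N\ge3$.

**Corollary 1.** *The average is the only implementable compromise rule that is anonymous and commutes with the point reflections $x\mapsto2o-x$. For $1\le p\le\infty$, a rule minimizing the $\ell_p$ norm of $(\|z-\theta_i\|)_i$ is implementable if and only if $p\in\{1,2\}$.*

*Proof.* If $\zeta$ commutes with the reflection in $o$, uniqueness of the weights gives $w_i(2o-x)=\lambda w_i(x)$. Setting $x=o$ gives $\lambda=1$. Since $o$ is arbitrary, the weights are constant, and anonymity makes them equal.

For $p=1$, Groves taxes work. For $p>1$, the minimizer is unique and defines a compromise rule with the stated symmetries. If one follower is at $e\neq0$ and the others are at $0$, it equals $e/(1+(N-1)^{1/(p-1)})$, which is read as $e/2$ for $p=\infty$. This is the average only when $p=2$. ∎

Let $r(\theta)$ be the radius of the smallest ball containing the followers. A rule has *ratio* $\rho$ if $\max_i\|\zeta(\theta)-\theta_i\|\le\rho\,r(\theta)$ for all $\theta$.

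**Corollary 2.** *The smallest ratio of a continuous implementable rule is $2-2/N$. The average attains it.*

*Proof.* See Appendix B. Conditions (C1) and (C2) are not assumed here. ∎

On the line, the midpoint of the extreme reports is implementable and has ratio $1$. So money removes the whole factor $2$ in one dimension, but for continuous rules it removes very little of it in the plane.

## IV. Rendezvous on Curved Terrain

Now let the robots move on a smooth Riemannian surface, with geodesic distance as their cost. On a strongly convex open set, Definitions 1 and 2 make sense with geodesic segments and geodesic convex hulls.

**Theorem 3.** *Let $N\ge4$, and let $S$ be a connected smooth Riemannian surface. Every point of $S$ has a strongly convex neighborhood carrying an implementable compromise rule if and only if the Gaussian curvature of $S$ is constant.*

*Proof.* A small disc of constant curvature has a chart in which geodesics are straight: a flat chart, a central projection, or the Klein model. Theorem 1 applies in this chart. The converse is proved in Appendix C. ∎

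On an open hemisphere, one such rule is the normalized vector sum of the positions, the center of mass studied in [17]. Theorem 3 parallels Beltrami's theorem that charts with straight geodesics exist only in constant curvature. Here the hypothesis is only the existence of a continuous rule with the right incentives.

## V. Faithful Implementation of Average Consensus

Let the followers communicate over a connected graph with neighbor sets $\mathcal N_i$ and Laplacian $L$. Travel is measured by any norm. As in [1], the leader acts only at the start and at the end, and he observes the final positions.

**Algorithm 1.** Average consensus with distance costs. (L) marks the leader's steps and (F) the followers'.

1. (L) Announce $n$, a step size $\alpha\in(0,1/\lambda_{\max}(L))$, and the tax (5).
2. (F) Starting from $z_i^0=\theta_i$, exchange values with neighbors and compute $z_i^k=z_i^{k-1}+\alpha\sum_{j\in\mathcal N_i}(z_j^{k-1}-z_i^{k-1})$ for $k=1,\dots,n$.
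3. (F) Drive to $z_i=z_i^n$ and report the displacement $\delta_i=z_i-\theta_i$.
4. (L) With $\bar z_{-i}=\frac1{N-1}\sum_{j\ne i}z_j$, charge
$$\pi_i=\frac1{N-1}\Big\|\sum_{j\ne i}\delta_j\Big\|+2\|z_i-\bar z_{-i}\|. \tag{5}$$

A Groves tax would add up the lengths of the others' displacements. The first term of (5) takes the length of their mean.

**Proposition 1.** *Let $\bar\theta$ be the average, and let $e_n=\max_j\|z_j^n-\bar\theta\|$ under faithful execution. No unilateral deviation gains more than $6e_n$. Hence Algorithm 1 is asymptotically incentive compatible on every bounded set of starting positions.*

*Proof.* Let $c_i$ be the average of the other starting positions. If the others are faithful, the first term of (5) equals $\|\bar z_{-i}-c_i\|$, whatever messages follower $i$ sends. By the triangle inequality, his net cost is at least $\|\theta_i-c_i\|$. If he is faithful too, it is at most
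$$\|\theta_i-\bar\theta\|+\|\bar\theta-c_i\|+6e_n=\|\theta_i-c_i\|+6e_n.$$
Finally, $e_n$ tends to zero geometrically, uniformly on bounded sets [18]. ∎

The proof needs neither single fault tolerance nor the collective penalty for slow convergence used in [1].

## VI. Discussion and Conclusions

Under distance costs, averaging is no longer efficient, but incentives single it out. With at least three robots in dimension at least two, self-weighted centroids are the only compromise rules that any tax can support.

We have not classified rules that violate (C2), and we do not know whether a discontinuous rule can beat the ratio $2-2/N$. Theorem 3 also leaves open curved spaces of higher dimension and the case $N=3$. In the latter case, the obstruction computed in Appendix C vanishes when all three weights are equal.

## Appendix

### A. Proof of Theorem 2

A *group* is a nonempty set of followers placed at a common position. Different groups may share a position.

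**Lemma 1.** *Let $\pi$ implement $\zeta$, and fix $i$ and $\theta_{-i}$. Put $g(x)=\zeta(x,\theta_{-i})$ and $u(x)=d_i(x,g(x))+\pi_i(x,\theta_{-i})$. Then $u$ is $1$-Lipschitz for $d_i$, and*
$$u(x)-u(g(x))=d_i(x,g(x)). \tag{6}$$
*Moreover, $x'\in[x,g(x)]$ implies $x'\in[x,g(x')]$.*

*Proof.* We have $u(x)=\min_y\{d_i(x,g(y))+\pi_i(y,\theta_{-i})\}$, so $u$ is $1$-Lipschitz. Also
$$u(g(x))\le\pi_i(x,\theta_{-i})=u(x)-d_i(x,g(x))\le u(g(x)),$$
which gives (6). For $x'\in[x,g(x)]$, equation (6) and the Lipschitz bound force $u(x)-u(x')=d_i(x,x')$. Therefore
$$d_i(x,g(x'))\ge u(x)-u(g(x'))=d_i(x,x')+d_i(x',g(x')),$$
and (3) finishes the proof. ∎

**Lemma 2.** *Let $\zeta$ be continuous and implementable, and let $\ell$ be a line containing $\zeta(\theta)$.*

*(a) (Sliding.) Suppose a group stands on $\ell$, but not at $\zeta(\theta)$. Move it along $\ell$ in the direction of $\zeta(\theta)$. The meeting point stays on $\ell$, ahead of the group, until the two coincide, if they ever do.*

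*(b) (Merging.) If two groups stand on $\ell$, they can be placed at a common point of $\ell$ so that the meeting point is again on $\ell$.*

*Proof.* We first make a short move. Let a group stand at $x\in\ell$, with $x\ne\zeta(\theta)$, and take $x'\in(x,\zeta(\theta))$ close to $x$. Move its members to $x'$ one at a time. By continuity, the meeting point stays near $\zeta(\theta)$. By Lemma 1 and induction, it stays on $\ell$, beyond $x'$.

The condition $\zeta\in\ell$ is closed, and another short move is possible whenever the meeting point is strictly ahead. This proves (a).

For (b), let the groups stand at $x$ and $y$. Among all placements $(x',y')\in[x,y]^2$ with $\zeta\in\ell$, choose one in which the two groups are closest. If $x'\ne y'$, then at least one group sees the meeting point in the direction of the other group. A short move brings them closer, a contradiction. ∎

Now let $\zeta$ be an implementable compromise rule. Split the followers into three groups at $x_1,x_2,x_3$, and write $\zeta(x_1,x_2,x_3)$ for the outcome. In Steps 1–6, $\{i,j,l\}=\{1,2,3\}$ indexes these groups.

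For an interior point of a triangle, the $i$-th *cevian* is the segment from $x_i$ through that point to the opposite side. Its endpoint on that side is the $i$-th *foot*. We use the following property of thin triangles.

**(T)** *Every line has a coordinate $\tau$ with the following property. Let nondegenerate triangles with marked interior points converge to three distinct points $\tau_1,\tau_2,\tau_3$ of the line. Then, along a subsequence, there are $\beta_i\ge0$ with sum $1$ such that the marked point tends to $\sum_i\beta_i\tau_i$, and the $i$-th foot tends to $(\beta_j\tau_j+\beta_l\tau_l)/(\beta_j+\beta_l)$ whenever the denominator is nonzero.*

Here (T) holds with an affine coordinate, by taking a limit of barycentric coordinates. We isolate it for reuse in Appendix C.

**Step 1: Feet are resting points.** Let $x_1,x_2,x_3$ be noncollinear. If $\zeta$ lay on a side line, merging the two groups on that line would contradict (C2). So, by (C1), $\zeta$ is interior to the triangle. Denote its feet by $\phi_i$; they are continuous in the triple. For $x_j\ne x_l$, define
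$$I_i(x_j,x_l)=\{s\in[x_j,x_l]:\ \zeta=s\text{ when }x_i=s\}.$$
This correspondence has a closed graph. By (C2), $I_i$ contains neither $x_j$ nor $x_l$.

Slide group $i$ along its cevian. Until the group reaches $\phi_i$, the triangle is nondegenerate, so the meeting point stays strictly between the group and $\phi_i$. In the limit we get $\phi_i\in I_i$. All positions passed on the way have the same foot. Hence, for fixed $x_j,x_l$, two $i$-th cevians with different feet are disjoint.

**Step 2: The limiting weights are positive.** Apply (T) with $\zeta$ as the marked point. If $\beta_l=0$, choose $j$ with $\beta_j>0$. Then $\phi_i\to\tau_j$, so the limiting set $I_i$ contains an endpoint, which is impossible. Thus every $\beta_i$ is positive. In particular, if $\zeta=x_i$ at the limiting profile, then $\phi_i$ tends to $x_i$.

**Step 3: Each $I_i$ is an interval.** Fix $x_j,x_l$, and let $x_i$ range over the part of $X$ in an open half-plane bounded by their line. The resulting feet form a connected subset of $I_i$. By Step 2, applied as $x_i$ approaches any given point of $I_i$, this subset is dense. Hence $I_i$ is a nonempty compact interval, and the feet obtained from either side are dense in it.

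**Step 4: Identifying the limiting feet.** Suppose the triangles in Step 2 lie in a fixed plane. We claim that $\phi_i$ tends to the point of the limiting interval $I_i$ nearest to $\tau_i$.

If $\tau_i\in I_i$, this is Step 2. Otherwise, say $\tau_i>\max I_i$, and suppose $\phi_i\to\phi^*<\max I_i$. Pass to a subsequence in which $x_i$ stays on one side of the oriented line through $x_j,x_l$. By Step 3, some position $y$ for group $i$, on that side of the limiting line, has its foot in $(\phi^*,\tau_i)$.

Far along the sequence, compare the cevians from $y$ and from $x_i$, for the same $x_j,x_l$. The endpoints of the second lie on opposite sides of the line containing the first. The second also lies on the same side of the base as $y$, and arbitrarily close to the base. So the two cevians meet. Their feet differ, contradicting Step 1.

**Step 5: Each $I_i$ is a single point.** On a line, take $\tau_2=y<\tau_1=s<\tau_3=z$, and approach this profile by triangles in a fixed plane. By Step 4, the second foot tends to $\min I_2(s,z)$. Thus $\beta_3/\beta_1$ depends only on $(s,z)$. Likewise, the third foot tends to $\max I_3(y,s)$, so $\beta_1/\beta_2$ depends only on $(y,s)$.

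Let $\bar s$ be the point of $I_1(y,z)$ nearest to $s$. Then
$$H(s;y,z):=\log\frac{\bar s-y}{z-\bar s}=\log\frac{\beta_3}{\beta_1}+\log\frac{\beta_1}{\beta_2}.$$
Consequently, for $y<y'<s<z'<z$,
$$H(s;y,z)+H(s;y',z')=H(s;y,z')+H(s;y',z). \tag{7}$$
The derivative $\partial_sH(s;y,z)$ equals $\frac1{s-y}+\frac1{z-s}$ in the interior of $I_1(y,z)$, and vanishes outside $I_1(y,z)$.

Suppose $I_1(y,z)$ has an interior point $y'$, and choose $z'\in(y',z)$. The compact sets $I_1(y',z)$ and $I_1(y',z')$ do not contain $y'$. Differentiate (7) at some $s$ slightly larger than $y'$ that is not an endpoint of $I_1(y,z')$. This gives
$$\frac1{s-y}+\frac1{z-s}\in\Big\{0,\ \frac1{s-y}+\frac1{z'-s}\Big\},$$
which is impossible. So $I_1$ is a single point, and by symmetry so are $I_2$ and $I_3$. Hence $\phi_i$ is a continuous function of $(x_j,x_l)$ alone.

**Step 6: Weights for three groups.** Define continuous functions of pairs of distinct points as follows. Let $a_1(x_2,x_3)=\log(\beta_2/\beta_3)$, where $\beta_2:\beta_3$ are the weights that express $\phi_1$ as an average of $x_2,x_3$. Define $a_2$ and $a_3$ cyclically. For all triples of distinct points, including collinear ones by Step 2,
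$$a_1(x_2,x_3)+a_2(x_3,x_1)+a_3(x_1,x_2)=0. \tag{8}$$
Choosing the third point away from the other two, we see that (8) extends each $a_i$ continuously to the diagonal. Then (8) holds for all triples.

Fix $o\in X$, and set $W_2(y)=e^{-a_3(o,y)}$ and $W_3(z)=e^{a_2(z,o)}$. By (8), $e^{a_1(y,z)}=W_2(y)/W_3(z)$ and
$$W_2(y)e^{a_3(x,y)}=W_3(z)e^{-a_2(z,x)}.$$
The common value depends only on $x$; call it $W_1(x)$. The weights of $\zeta$ are therefore proportional to $W_i(x_i)$. By continuity, for all triples,
$$\zeta(x_1,x_2,x_3)=\frac{\sum_iW_i(x_i)x_i}{\sum_iW_i(x_i)}. \tag{9}$$
Rescale so that $\sum_iW_i(o)=1$.

**Step 7: The weights are additive.** Since $N\ge3$, every split of the followers into two groups $A,A^c$ can be refined into three. By (9), the rule for $A$ at $x$ and $A^c$ at $y$ is a centroid with weights $w_A(x)$ and $w_{A^c}(y)$, where $w_A(o)+w_{A^c}(o)=1$.

The rule determines $w_A(x)/w_{A^c}(y)$ for $x\ne y$, and by continuity for all $x,y$. Together with the normalization, this determines both functions. Comparing with (9) gives $w_{B\cup C}=w_B+w_C$ whenever $B,C$ are disjoint, nonempty, and have a nonempty complement. Hence $w_A=\sum_{i\in A}w_i$, where $w_i=w_{\{i\}}$.

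This proves (2) for all profiles with at most three sites, and it proves uniqueness of the weights. Note that (C1) has so far been used only in Step 1.

**Step 8: Induction on the number of groups.** Put
$$M(\theta)=\sum_iw_i(\theta_i)\big(\theta_i-\zeta(\theta)\big).$$
We must show that $M=0$. Sliding or merging along a line $\ell$ changes $M$ only by a vector parallel to $\ell$. Indeed, the terms of the moved followers are parallel to $\ell$ before and after, and $\zeta$ moves along $\ell$.

Every slide ends with the group at the meeting point. To see this, note that while the meeting point is strictly ahead, the group lies strictly between its starting site and the meeting point. By (C1), its position is then not an extreme point of the hull of itself and the original sites. So it stays in the hull of the original sites, a compact subset of $X$.

Let $k\ge4$, and assume that $M=0$ whenever there are $k-1$ groups. Consider $k$ groups.

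Suppose first that one group stands at $\zeta$ and that the other $k-1$ sites are not collinear. Merge this group with another along a line joining them. By induction, $M$ is parallel to that line. There are two such lines with different directions, so $M=0$.

Now take any $k$ sites, no three of them collinear. If $\zeta$ is one of them, we are done. Otherwise, slide any one group until it reaches the meeting point. There $M=0$ by the previous paragraph. Hence the original $M$ is parallel to the line from that group to $\zeta$. This holds for every group, so again $M=0$. Such configurations are dense, and continuity completes the induction.

**Step 9: Taxes.** Use the notation of Lemma 1. By (2), $g(x)$ lies strictly between $x$ and $c_i$ unless $x=c_i$. The iterates of $g$ move monotonically along this segment and converge to the only fixed point, $c_i$. Summing (6) along the orbit gives
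$$\pi_i(x,\theta_{-i})=u(g(x))=d_i(g(x),c_i)+u(c_i).$$
This is (4). ∎

### B. Proof of Corollary 2

For the average, $\|\theta_i-\bar\theta\|\le\frac1N\sum_{j\ne i}\|\theta_i-\theta_j\|\le(2-2/N)\,r(\theta)$.

Conversely, let $\zeta$ be continuous and implementable, with ratio $\rho<2$. We verify what Steps 1–7 require.

*Slides end.* Suppose that a group, not containing all followers, slides to a distance $t\to\infty$ with the meeting point always ahead. Then $r=t/2+O(1)$, while another follower must travel at least $t-O(1)$. This contradicts $\rho<2$.

*Condition (C2).* With two distinct sites $x,y$, the meeting point is at neither, since that would give ratio $2$. A slide of the group at $x$ can therefore end only at $y$. So $\zeta$ lies on the ray from $x$ through $y$. By symmetry, $\zeta\in(x,y)$.

*Condition (C1) for triangles.* Merging shows, as in Step 1, that $\zeta$ lies on no side line of a nondegenerate triangle. Hence a slide of group 1 can end only on the line through $x_2,x_3$. This puts $\zeta$ in the plane of the triangle, with nonzero barycentric coordinates. Move $x_3$ straight toward $x_2$. The first coordinate varies continuously, never vanishes, and has a positive limit by (C2). So it is positive, and the same holds for the other two.

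Steps 1–7 now give (2) on profiles with at most three sites. Choose $i$ with $w_i(o)\le\frac1N\sum_jw_j(o)$. Put follower $i$ at $x\ne o$ and the others at $o$. Then $r=\|x-o\|/2$, and the length of his trip gives
$$\rho\ge\frac{2\sum_{j\ne i}w_j(o)}{w_i(x)+\sum_{j\ne i}w_j(o)}.$$
Letting $x\to o$ yields $\rho\ge2-2/N$. ∎

### C. Proof of Theorem 3

Fix $o\in S$. By (C1), we may restrict the given rule to an arbitrarily small convex geodesic disc $X$ centered at $o$. Call the maximal geodesics of $X$ *lines*. For a small disc, (3) holds, two points determine a line that depends smoothly on them, and every line divides $X$ into two convex sides. Lemmas 1 and 2 and Steps 1–5 use only these facts and (T).

**Claim 1.** *Property (T) holds in $X$.*

Take Fermi coordinates $(s,y)$ along a line $\ell$. The metric is $G^2ds^2+dy^2$, with
$$G=1-\tfrac12K(s)y^2-\tfrac16K_\nu(s)y^3+O(y^4),$$
where $K$ is the curvature and $K_\nu$ is its derivative normal to $\ell$. Put $y=\varepsilon Y$. The geodesic equations extend smoothly to $\varepsilon=0$ and read
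$$\ddot s=O(\varepsilon^2),\qquad \ddot Y=-\big(KY+\tfrac12\varepsilon K_\nu Y^2\big)\dot s^2+O(\varepsilon^2).$$
Since $X$ is small, $J''+KJ=0$ has a positive solution on $\ell$. Set $\tau=\int J^{-2}ds$ and $\eta=Y/J$. In these coordinates, geodesics that are graphs over $\tau$ satisfy
$$\frac{d^2\eta}{d\tau^2}=\varepsilon\,\kappa(\tau)\eta^2+O(\varepsilon^2),\qquad\kappa=-\tfrac12K_\nu J^5. \tag{10}$$
At $\varepsilon=0$, the geodesics are the straight lines, vertical ones included, and there are no conjugate points. By the implicit function theorem, segments depend smoothly on their endpoints and on $\varepsilon$ near $0$.

Given triangles as in (T), use these coordinates along the lines through $x_2,x_3$, which converge smoothly to the limiting line. Choose $\varepsilon$ so that $x_1$ has $\eta=1$. The rescaled triangles converge to a nondegenerate straight triangle. Along a subsequence, the marked points converge, and the cevians converge to straight segments through the limit point. Its barycentric coordinates satisfy (T). This proves Claim 1.

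Consequently, each foot depends only on the other two sites. Steps 6 and 7 can be carried out on a single line, in the coordinate $\tau$. They give continuous positive weights $w_1,\dots,w_N$ on that line, and the weight of a group is the sum of its members' weights.

Fix a line $\ell$ through $o$, with $\tau(o)=0$.

**Claim 2.** *If $\kappa(0)\ne0$, then $w_B(0)=w_C(0)$ for every partition into three groups $A,B,C$.*

Place the groups at $(0,1)$, $(p,0)$ and $(q,0)$ in the $(\tau,\eta)$ chart, with $p<0<q$ small. For an interior point $z$ of this triangle, let $\tau_0$ be the abscissa of the first foot. Let $h$ and $h'$ be the heights of the second and third feet. Define
$$R(\varepsilon,z)=\log\frac{q-\tau_0}{\tau_0-p}+\log\frac{1-h}{h}+\log\frac{h'}{1-h'}.$$
This function is smooth, and $R(0,z)=0$ by Ceva's theorem.

Call a function of $(p,q)$ *separable* if it is a function of $p$ plus a function of $q$. Separability is preserved by pointwise limits. At $z=\zeta$, the first term of $R$ equals $\log w_B(p)-\log w_C(q)$. The second does not depend on $p$, and the third does not depend on $q$. So $R(\varepsilon,\zeta)$ is separable.

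As $\varepsilon\to0$, Step 2 shows that $\zeta$ tends in the chart to the point $z_0$ with barycentric weights $w_A(0):w_B(p):w_C(q)$. Dividing by $\varepsilon$, we find that
$$D(p,q)=\partial_\varepsilon R(0,z_0)$$
is separable.

For a fixed $z_0$, this first variation is linear and continuous in the coefficient function $\kappa$ of (10). Rescaling $\tau$ by $\lambda$ replaces that function by $\lambda^2\kappa(\lambda\,\cdot)$. Since the weights are continuous,
$$\lambda^{-2}D(\lambda p,\lambda q)\to\tfrac1{12}\kappa(0)D_0(p,q)\qquad(\lambda\downarrow0).$$
Here $D_0$ is computed with $\kappa\equiv12$ and with constant barycentric coordinates $(a,b,c)$ proportional to $(w_A(0),w_B(0),w_C(0))$. Thus $D_0$ is separable.

We now compute $D_0$. For $\kappa\equiv12$, equation (10) becomes $d^2\tau/d\eta^2=-12\varepsilon\eta^2(d\tau/d\eta)^3$ to first order. The geodesic through $(\sigma,0)$ and $(\sigma+\mu k,k)$ is therefore
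$$\tau=\sigma+\mu\eta+\varepsilon\mu^3\eta(k^3-\eta^3)+O(\varepsilon^2).$$
The marked point is $(t,a)$, with $t=bp+cq$. To first order, the first two feet solve
$$t=\tau_0(1-a)-\varepsilon\tau_0^3a(1-a^3),$$
$$p+\mu h+\varepsilon\mu^3h(a^3-h^3)=q(1-h)-\varepsilon q^3h(1-h^3),\qquad\mu=\frac{t-p}{a}.$$
The equation for $h'$ is obtained by exchanging $p$ and $q$. At $\varepsilon=0$ we have $h=a/(a+c)$ and $h'=a/(a+b)$. Differentiating there and substituting into $R$ gives
$$\begin{aligned}\frac{q-p}{a}D_0={}&-\frac{1+a+a^2}{bc(b+c)}\,t^3\\&+\frac1c\Big[(t-p)^3-\big((1-h)q-p\big)^3+(1-h^3)q^3\Big]\\&+\frac1b\Big[(t-q)^3-\big((1-h')p-q\big)^3+(1-h'^3)p^3\Big].\end{aligned} \tag{11}$$

The function $D_0$ is separable and homogeneous of degree two, so it is a linear combination of $p^2$ and $q^2$. Hence the coefficients of $p^3$ and $p^2q$ in (11) must add up to zero. The three lines of (11) contribute, respectively,
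$$-\frac{(1+a+a^2)\,b(b+3c)}{c(b+c)},\qquad\frac{1-(1-b)^3}{c}+3(1-b)^2-\frac3{1-b},\qquad b(b+3c-3)+\frac3{1-c}.$$
Using $a+b+c=1$, their sum is
$$3(c-b)\left[\frac1{b+c}+\frac1{(1-b)(1-c)}\right].$$
It vanishes only if $b=c$. This proves Claim 2.

Since $N\ge4$, both $(B,C)=(\{1\},\{2\})$ and $(B,C)=(\{1\},\{2,3\})$ leave a nonempty group $A$. If $\kappa(0)\ne0$, Claim 2 gives
$$w_2(0)=w_1(0)=w_2(0)+w_3(0),$$
contradicting $w_3>0$. Thus $K_\nu(o)=0$ for every line through $o$, which means that $dK(o)=0$. Since $o$ was arbitrary and $S$ is connected, $K$ is constant. ∎
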